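# Adaptive Regret on Almost All Intervals in Finite Games with Arbitrary Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study adaptive regret in finite games with bounded losses and arbitrary feedback, where Learner need not even see its own loss. In such games small regret on every time interval is in general impossible. We show that it suffices to give up a sparse set of intervals, and that the classical regret for i.i.d. outcomes then controls the rest.

Suppose the minimax regret for $n$ i.i.d. outcomes is at most $\rho(n)$, where $\rho(1)\ge1$, $\rho(n)/\sqrt n$ is nondecreasing and $\rho(n)/n$ is nonincreasing. We give a randomised algorithm with the following guarantee on every sequence of $T$ outcomes fixed in advance. With high probability, simultaneously for all $m$, its regrets on any $m$ disjoint intervals sum to at most $m\rho(T/m)$, up to a factor polylogarithmic in $T$, the number of actions and the inverse failure probability. When $\rho$ has the order of the minimax regret, this is optimal for every $m$ up to that factor. In particular we obtain the optimal tracking regret, up to logarithms, in every finite partial monitoring game without knowing the number of switches. The algorithm runs Fixed Share on synthetic mix losses. We make no claim of computational efficiency.

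**Keywords:** online learning, adaptive regret, partial monitoring, Fixed Share, tracking

## 1. Introduction

We consider repeated decisions with incomplete feedback. In each round Learner takes one of $N$ actions and Reality supplies an outcome. Together they determine a loss and a signal, and Learner sees only the signal. Prediction with expert advice, bandits, apple tasting, label-efficient prediction and dynamic pricing all have this form.

The *adaptive regret* $R_I$ compares Learner with the best action for a time interval $I$ (Hazan and Seshadhri, 2009). Under full information it is well understood. Adamskiy et al. (2016) proved that Fixed Share is optimal for mix loss, and that its tracking bounds are sums of adaptive bounds. They also asked whether abandoning some intervals can help on the others, and found that abandoning the early ones gains at most a constant.

With incomplete feedback that question becomes central. Already for bandits no algorithm has regret $O(|I|^{0.99}\operatorname{polylog}T)$ on all intervals $I\subseteq[1,T]$ (Daniely et al., 2015). So there are no optimal local bounds to sum, and even tracking is delicate. The optimal bandit tracking bound of Auer et al. (2002) needs the number of switches as an input. This cannot be avoided if Reality reacts to Learner (Marinov and Zimmert, 2021).

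For outcomes fixed in advance, Zhang (2026) recently removed that input, following work of Qian and Wei (2026). His bound concerns the expected tracking regret of multi-armed bandits. Rumi et al. (2026) treat unconstrained linear bandits, and Wei and Luo (2021) give a reduction for changing stochastic environments. All these methods rely on observing the loss suffered. To our knowledge no such result was known for general feedback.

**Our results.** We assume only that the game is finite, has losses in $[0,1]$, and can be learned from i.i.d. outcomes at a rate $\rho$ as in the abstract.

1. We show that unobserved regret can be audited. Every mixed action has a *proxy* whose regret can be detected from the signals, and the detection is backed by a real gain (Lemmas 5 and 6).

2. We combine audits with Fixed Share. On outcomes fixed in advance, the resulting algorithm has regret of order $\rho(n)$, up to logarithms, on most intervals of each length $n$. Tracking bounds for an unknown number of switches also follow (Theorem 7 and its corollaries).

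3. We show that if $\rho$ has the order of the i.i.d. minimax regret, then only logarithmic factors can be gained in the bound (1) below, even by an algorithm that is told the intervals (Theorem 14).

In simplified form, the guarantee is that with high probability
$$
R_{I_1}+\dots+R_{I_m}\;\le\; m\,\rho(T/m)\operatorname{polylog}(NT) \tag{1}
$$
for all $m$ and all disjoint intervals $I_1,\dots,I_m$. The intervals need not cover $[1,T]$ and may be chosen in hindsight, so good periods cannot hide bad ones. The overhead does not depend on the feedback structure, or on the numbers of outcomes and signals.

**Outline.** Section 2 fixes the protocol. Section 3 derives statements about a single round from the i.i.d. assumption. Section 4 assembles them into an algorithm, bounds its adaptive regret and proves the lower bound.

## 2. Setup

A *game* has $N\ge2$ actions $a$, finitely many outcomes $z$, finitely many signals $y$, losses $\ell(a,z)\in[0,1]$ and signal distributions $\Phi(\cdot\mid a,z)$. Learner knows the game and the horizon $T$.

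> **Protocol 1** Prediction with arbitrary feedback
>
> Reality secretly fixes outcomes $z_1,\dots,z_T$
> **for** $t=1,\dots,T$ **do**
> &emsp;Learner chooses an action $a_t$, possibly at random
> &emsp;Learner suffers $\ell(a_t,z_t)$ and observes only $y_t\sim\Phi(\cdot\mid a_t,z_t)$
> **end for**

We write $\ell_t(a)=\ell(a,z_t)$ and
$$
R_I:=\sum_{t\in I}\ell_t(a_t)-\min_a\sum_{t\in I}\ell_t(a).
$$

A *mixed action* is a distribution on actions. We extend $\ell$ and $\Phi$ linearly to mixed actions $p$ and to nonnegative measures $\mu$ on outcomes, whose mass we denote by $|\mu|$. Let
$$
V(\mu):=\min_a\ell(a,\mu),\qquad \Delta(p,\mu):=\ell(p,\mu)-V(\mu),\qquad J(\mu,\nu):=V(\mu+\nu)-V(\mu)-V(\nu).
$$
Both $\Delta$ and $J$ are nonnegative, and $\Delta(p,\mu)+\Delta(p,\nu)=\Delta(p,\mu+\nu)+J(\mu,\nu)$. Hence for every $p$
$$
J(\mu,\nu)\le\Delta(p,\mu)+\Delta(p,\nu),\qquad \Delta(p,\mu)\le\Delta(p,\mu+\nu)+J(\mu,\nu). \tag{2}
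$$

We measure information by the squared Hellinger distance between signals,
$$
D_p(\mu,\nu):=\frac12\sum_a p(a)\sum_y\Big(\sqrt{\Phi(y\mid a,\mu)}-\sqrt{\Phi(y\mid a,\nu)}\Big)^2 .
$$
It is linear in $p$. In $(\mu,\nu)$ it is convex and homogeneous, hence subadditive. In particular $D_p(\mu+\omega,\nu+\omega)\le D_p(\mu,\nu)$.

The *i.i.d. minimax regret* of the game is
$$
r(n):=\min_{\text{Learner}}\ \max_{\mu}\ \mathbb E\sum_{t=1}^n\Delta(a_t,\mu),
$$
where the outcomes are drawn independently from the distribution $\mu$. A *rate* is a function $\rho:[1,\infty)\to[1,\infty)$ such that $\rho(n)/\sqrt n$ is nondecreasing and $\varepsilon(n):=\rho(n)/n$ is nonincreasing. Our standing assumption is that $r(n)\le\rho(n)$ for all $n$, for a given rate $\rho$.

We use two known results. The first concerns mix loss, where weights $q$ and expert losses $\hat\ell^i$ give the loss $-\ln\sum_iq_i\exp(-\hat\ell^i)$. Fixed Share (Herbster and Warmuth, 1998) with $K\ge2$ experts and switching rate $1/t$ keeps all weights positive. Its regret on every interval $[t_1,t_2]$ is at most
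$$
\ln K+\ln t_2 \tag{3}
$$
(Adamskiy et al., 2016, Corollary 6). The second is a theorem of the alternative.

**Fact 1** (Fan et al., 1957) *Consider finitely many convex functions on a convex set. If every nonzero nonnegative combination of them is negative somewhere, then there is a point at which all of them are negative.*

By padding the sequence we may assume that $T$ is a power of two, which affects only absolute constants. We may also assume $\rho(T)\le T$, since otherwise (1) is trivial. A *scale* is a power of two in $[1,T]$. A *dyadic interval* has the form $[jd+1,(j+1)d]$ with $d$ a scale. Given a failure probability $\delta\in(0,1/2]$, put
$$
\lambda:=\lceil C_0\ln(NT/\delta)\rceil,\qquad \Lambda:=13000\lambda^2,\qquad A:=1000\lambda^2\Lambda .
$$
Here $C_0$ is a sufficiently large absolute constant. In particular $\lambda\ge8+\log_2T$, so there are at most $\lambda$ scales, and
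$$
2NT\,2^{-\lambda/2}\le1/T,\qquad \ln\big(8AT^2(N+\lambda)\big)\le\lambda. \tag{4}
$$
The notation $O(\cdot)$ hides absolute constants only.

## 3. From Arbitrary Feedback to Mix Loss

In this section we fix a scale $\tau$ and abbreviate $\rho=\rho(\tau)$ and $\varepsilon=\varepsilon(\tau)$. Note that $\varepsilon\ge1/T$.

### 3.1 What Learnability Says About One Round

We twice need to pass from actions that are good for two measures to an action that is good for a whole family. The doubling argument below is familiar from the study of approximately convex functions (Cholewa, 1984).

**Lemma 2** *Let $\mathcal K$ be a set of pairs $(\nu,c)$, where $\nu$ is a measure of mass at most $2T$ and $c\ge0$. Suppose $\mathcal K$ is closed under midpoints and $J(\nu,\nu')\le c+c'$ for all $(\nu,c),(\nu',c')\in\mathcal K$. Then some mixed action $f$ satisfies $\Delta(f,\nu)\le\lambda c+1/T$ for all $(\nu,c)\in\mathcal K$.*

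**Proof** By compactness and the minimax theorem it suffices to take a finitely supported random $(\nu,c)\in\mathcal K$ and show that
$$
\min_a\mathbb E\,\Delta(a,\nu)=V(\mathbb E\nu)-\mathbb EV(\nu)\le\lambda\,\mathbb Ec+1/T .
$$
Let $\nu_k$ be the average of $2^k$ independent copies of $\nu$. The hypothesis, applied to the two halves of $\nu_{k+1}$, gives $\mathbb EV(\nu_{k+1})\le\mathbb EV(\nu_k)+\mathbb Ec$. After $\lambda$ steps,
$$
V(\mathbb E\nu)-\mathbb EV(\nu_\lambda)\le\sum_a\mathbb E\,|\ell(a,\nu_\lambda)-\ell(a,\mathbb E\nu)|\le2NT\,2^{-\lambda/2}\le1/T.\qquad\blacksquare
$$

The next lemma is the only place where we use $r\le\rho$. For each $\mu$ it gives a cheap experiment $e$, and an action $f$ that is good wherever the experiment sees little difference from $\mu$. The proof is in Appendix A.

**Lemma 3** *For every nonzero measure $\mu$ there are mixed actions $e=e(\mu)$ and $f=f(\mu)$ such that $\Delta(e,\mu)\le\varepsilon|\mu|$ and*
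$$
\Delta(f,\nu)\le\Lambda\big(\varepsilon|\mu|+\rho D_e(\mu,\nu)\big)\qquad\text{whenever }|\nu|=|\mu|.
$$

Let $\mu$ and $\nu_i$ be distributions, and let $\bar\nu=\sum_i\pi_i\nu_i$ be a finite convex combination. Since $V(\bar\nu)\le\ell(f(\mu),\bar\nu)$, the lemma gives
$$
V(\bar\nu)-\sum_i\pi_iV(\nu_i)\le\Lambda\Big(\varepsilon+\rho\sum_i\pi_iD_{e(\mu)}(\mu,\nu_i)\Big). \tag{5}
$$

### 3.2 Synthetic Mix Losses

An *expert* will be an affine map $M$ from mixed actions to mixed actions. Constant maps represent ordinary actions. We write $\mathbb E_{p,z}$ for expectation over $a\sim p$ and $y\sim\Phi(\cdot\mid a,z)$.

**Lemma 4** *Let $q$ be a positive probability vector on finitely many experts $M_i$. There are a mixed action $p$ and numbers $X_i(a,y)>0$, with $\sum_iq_iX_i(a,y)=1$ for all $a$ and $y$, such that for all $i$ and $z$*
$$
\ell(p,z)-\ell(M_ip,z)\le A\varepsilon+A\rho\,\mathbb E_{p,z}\big[1-1/X_i\big]. \tag{6}
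$$

**Proof** In the positive variables $p(a)$ and $p(a)X_i(a,y)$ the normalisation is linear, and the left side of (6) minus the right side is convex. By Fact 1 it suffices to satisfy strictly any given convex combination of the inequalities. Such a combination gives expert $i$ a weight $\pi_i$ and an outcome distribution $\nu_i$. Put $\bar\nu=\sum_i\pi_i\nu_i$.

For each $a$, two applications of the Cauchy–Schwarz inequality and then convexity of $D_a$ give
$$
\begin{aligned}
\inf_X\sum_{y,i}\frac{\pi_i\Phi(y\mid a,\nu_i)}{X_i(a,y)}
&=\sum_y\Big(\sum_i\sqrt{q_i\pi_i\Phi(y\mid a,\nu_i)}\Big)^2
=\sum_{i,j}\sqrt{q_iq_j\pi_i\pi_j}\,\big(1-D_a(\nu_i,\nu_j)\big)\\
&\le\Big(1-\sum_{i,j}\pi_i\pi_jD_a(\nu_i,\nu_j)\Big)^{1/2}
\le1-\frac12\sum_i\pi_iD_a(\bar\nu,\nu_i).
\end{aligned}
$$
So the supremum over $X$ of the combined right side is at least $A\varepsilon+\frac12A\rho\sum_i\pi_iD_p(\bar\nu,\nu_i)$.

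Take $p=e(\bar\nu)$. By (5) with $\mu=\bar\nu$, the combined left side is at most
$$
\sum_i\pi_i\Delta(p,\nu_i)\le(1+\Lambda)\varepsilon+\Lambda\rho\sum_i\pi_iD_p(\bar\nu,\nu_i),
$$
which is strictly smaller. The strict inequality survives a perturbation that makes $p$ positive. ∎

If expert $i$ is charged $-\ln X_i$, the mix loss is zero and the mix-loss regret is $\ln X_i$. Thus (6) converts the bound (3) into an adaptive regret bound of order $\varepsilon(\tau)|I|+\rho(\tau)$, up to logarithms. This is right for intervals of length about $\tau$, and wasteful for other lengths. We must therefore find out when a small scale is worth its cost.

### 3.3 Proxies

The obstacle is that regret may be invisible. Consider a game with a single signal, outcomes $z\in\{0,1\}$, and losses $\ell(1,z)=0$ and $\ell(2,z)=z$. Action 2 is optimal when $z=0$, and no experiment reveals when it stops being so. Here the remedy is to replace it by action 1.

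A replacement exists in every learnable game. Unlike $f(\mu)$ in Lemma 3, it does not depend on $\mu$.

**Lemma 5** *There is an affine map $v=v_\tau$ on mixed actions with the following property. For every mixed action $p$, distribution $\mu$, and finite family of distributions $\nu_i$ with convex weights $\pi_i$, some mixed action $e$ satisfies*
$$
\Delta(e,\mu)\le\tfrac12\big(\varepsilon+\Delta(p,\mu)\big), \tag{7a}
$$
$$
\sum_i\pi_i\Delta(v(p),\nu_i)\le\frac A8\Big(\varepsilon+\Delta(p,\mu)+\rho\sum_i\pi_iD_e(\mu,\nu_i)\Big). \tag{7b}
$$

**Proof** Both inequalities are affine in $(p,v(p),e)$. So it suffices to fix a pure action $p$ and find $v=v(p)$.

Say that a pair $(\mu,\nu)$ of nonzero measures of equal mass *has price* $c$ if
$$
\varepsilon|\mu|+\Delta(p,\mu)\le c\qquad\text{and}\qquad\rho D_a(\mu,\nu)\le\ell(a,\mu)-\ell(p,\mu)+2c\quad\text{for all }a. \tag{8}
$$
A pair of price $c$ also has every larger price. Prices add when pairs are added, and scale when pairs are scaled.

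*Step 1: two pairs.* Let $(\mu,\nu)$ and $(\mu',\nu')$ both have price $c$. We claim that
$$
J(\nu,\nu')\le28\lambda\Lambda c. \tag{9}
$$
Let $\omega=2^{-j}\mu'$ with $0\le j\le\lambda$, and let $e=e(\mu+\omega)$ and $f=f(\mu+\omega)$. We have $\varepsilon|\mu+\omega|\le2c$, and $J(\mu,\omega)\le2c$ by (2) applied to $p$. By (2) again $\Delta(e,\mu)\le4c$, so (8) gives $\rho D_e(\mu,\nu)\le6c$. Lemma 3 and (2) now yield
$$
\Delta(f,\nu+\omega)\le8\Lambda c,\qquad \Delta(f,\omega)\le2\Lambda c+2c\le4\Lambda c. \tag{10}
$$
Hence $J(\nu+\omega,\omega)\le12\Lambda c$.

By definition $J(\nu,2\omega)=J(\nu,\omega)+J(\nu+\omega,\omega)$. Also $J(\nu,2^{-\lambda}\mu')\le2^{-\lambda}|\mu'|\le c$. Summing over $j=1,\dots,\lambda$ gives $J(\nu,\mu')\le13\lambda\Lambda c$. For $f=f(\mu+\mu')$ we conclude from (2) and (10) that
$$
\Delta(f,\nu)\le\Delta(f,\nu+\mu')+J(\nu,\mu')\le14\lambda\Lambda c .
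$$
By symmetry the same $f$ satisfies the same bound for $\nu'$. This proves (9).

*Step 2: all pairs.* Two pairs of prices $c$ and $c'$ both have price $c+c'$. So Lemma 2 applies to the set of all $(\nu,28\lambda\Lambda c)$ such that $|\nu|\le2T$ and some pair $(\mu,\nu)$ has price $c$. It provides a mixed action $v$ with
$$
\Delta(v,\nu)\le28\lambda^2\Lambda c+1/T \tag{11}
$$
for all such $\nu$ and $c$.

*Step 3: one alternative.* Let $\mu$ and $\nu$ be distributions, and put
$$
b:=\varepsilon+\Delta(p,\mu),\qquad g:=\max\{D_e(\mu,\nu):\Delta(e,\mu)\le b\},\qquad c:=b+\rho g,\qquad \omega:=(\rho g/b)\,\mu .
$$
Mix any action $a$, with weight $b/(b+\Delta(a,\mu))$, into an optimal action for $\mu$. The result is feasible in the definition of $g$, so $D_a(\mu,\nu)\le g(1+\Delta(a,\mu)/b)$. Therefore
$$
\rho D_a(\mu+\omega,\nu+\omega)\le c+\Delta(a,\mu+\omega),\qquad \varepsilon|\mu+\omega|+\Delta(p,\mu+\omega)=c.
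$$
It follows that $(\mu+\omega,\nu+\omega)$ has price $c$. Its mass is at most $1+\tau\le2T$.

The experiment $e(\mu)$ is also feasible in the definition of $g$. So Lemma 3 gives $\Delta(f(\mu),\nu)\le\Lambda c$ and $\Delta(f(\mu),\omega)\le\Lambda c$, whence $J(\nu,\omega)\le2\Lambda c$. By (2) and (11),
$$
\Delta(v,\nu)\le\Delta(v,\nu+\omega)+2\Lambda c\le30\lambda^2\Lambda\big(\varepsilon+\Delta(p,\mu)+\rho g\big). \tag{12}
$$

*Step 4: several alternatives.* Apply Step 3 to $\bar\nu=\sum_i\pi_i\nu_i$, and let $e'$ attain $g$. By convexity $g\le\sum_i\pi_iD_{e'}(\mu,\nu_i)$. Let $e$ mix $e'$, $e(\mu)$ and an optimal action for $\mu$ with weights $\frac14,\frac14,\frac12$. Then (7a) holds, and $D_{e'}+D_{e(\mu)}\le4D_e$. Adding (5) to (12) gives (7b), because $120\lambda^2\Lambda\le A/8$. ∎

### 3.4 Audits

An audit compares the proxy of $p$ with finitely many *challengers* $f_i$, which are mixed actions. It keeps a *purse* $W_i$ for each challenger and multiplies it by $1+\theta_i$ after seeing the signal. We ask for two things. A purse should grow when its challenger beats the proxy. And growth of the purses should be backed by a real gain over $p$, although that gain is never observed.

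**Lemma 6** *Let $p$ and the $f_i$ be mixed actions, let $h\ge\rho$, and let $W_i>0$ satisfy $\sum_iW_i\le h$. There are a mixed action $e$ and numbers $\theta_i(a,y)\in[-\frac14,\frac14]$ such that for all $i$ and $z$*
$$
\ell(v(p),z)-\ell(f_i,z)\le A\varepsilon+Ah\,\mathbb E_{e,z}\big[\theta_i-2\theta_i^2\big], \tag{13a}
$$
$$
\sum_jW_j\,\mathbb E_{e,z}\big[\theta_j+2\theta_j^2\big]\le\ell(p,z)-\ell(e,z)+\varepsilon. \tag{13b}
$$

**Proof** The inequalities are convex in the variables $e(a)$ and $e(a)\theta_i(a,y)$, so we use Fact 1. A combination of instances of (13b) alone is strictly satisfied by $e=p$ and $\theta=0$. After scaling, any other combination takes (13a) with convex weights $\pi_i$ and outcome distributions $\nu_i$, and takes (13b) with a weight $\alpha\ge0$ and an outcome distribution $\mu$.

Put $x=Ah\pi_i\Phi(y\mid a,\nu_i)$ and $x'=\alpha W_i\Phi(y\mid a,\mu)$, which depend on $(i,a,y)$. The combined left side minus the combined right side is at most
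$$
\sum_i\pi_i\Delta(v(p),\nu_i)-A\varepsilon+\alpha\big(\Delta(e,\mu)-\Delta(p,\mu)-\varepsilon\big)-\sum_ae(a)S_a, \tag{14}
$$
where $S_a=\sum_{i,y}\big[(x-x')\theta_i-2(x+x')\theta_i^2\big]$. Choose $\theta_i=(x-x')/(4(x+x'))$, with $0/0=0$. Then
$$
S_a=\sum_{i,y}\frac{(x-x')^2}{8(x+x')}\ge\frac18\sum_{i,y}\big(\sqrt x-\sqrt{x'}\big)^2 .
$$

Suppose $\alpha\le A/4$. Then $\sum_{i,y}x=Ah$ and $\sum_{i,y}x'\le Ah/4$. The triangle inequality gives $S_a\ge Ah/32>1$, and (14) is negative for $e=p$.

Suppose $\alpha>A/4$. Minimising over the value of $\alpha W_i$ gives
$$
\sum_y\big(\sqrt x-\sqrt{x'}\big)^2\ge Ah\pi_i\big(1-(1-D_a(\mu,\nu_i))^2\big)\ge A\rho\,\pi_iD_a(\mu,\nu_i).
$$
Take $e$ from Lemma 5. By (7a) and (7b), the last two terms of (14) cancel at least the first, and (14) is at most $-A\varepsilon$. ∎

**Discussion.** Lemma 4 is a form of exploration by optimisation (Lattimore and Szepesvári, 2020b; Lattimore and György, 2021), close to the high-probability version of Foster et al. (2022). Lemma 3 is a converse in the spirit of the decision–estimation lower bounds (Foster et al., 2021, 2022) and of Lattimore (2022). The main new ingredients are Lemmas 5 and 6, which take the place of loss estimates.

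## 4. The Adaptive Regret of Audited Fixed Share

We run one copy of Fixed Share per scale. A small scale takes control only after its audits have earned enough to pay for it.

Two ideas here are borrowed. Randomly timed checks at many lengths were used by Auer et al. (2019) and Wei and Luo (2021). Paying for faster learning out of negative regret is due to Qian and Wei (2026) and Zhang (2026), who collects such credit on dyadic intervals.

A local guarantee raises a further problem: an audit at a large scale can itself cause regret on short intervals. We therefore audit the auditors as well.

### 4.1 The Algorithm

Let $h_\sigma:=4A\rho(\sigma)$, $\gamma:=1/(2\lambda^2)$ and $w_0:=1/(T(N+\lambda))$. We fix the maps $v_\tau$, and we fix the solutions in Lemmas 4 and 6 as functions of their inputs.

*Phases.* Each scale $\sigma$ divides time into phases, the first of which begins in round 1. The scale is *alert* in the first $\sigma$ rounds of each of its phases, so scale $T$ is always alert. The smallest alert scale is *in charge*. Let $Q_\sigma$ be the set of rounds in which the scale in charge is larger than $\sigma$.

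*Forecasters.* Each scale has a copy of Fixed Share. Its experts are the $N$ actions and the maps $v_\tau$ of all scales $\tau$. The copy in charge passes its weights to Lemma 4, at its own scale, and obtains $p_t$ and $X$. The other copies are paused.

*Auditors.* For all scales $\kappa\le\sigma$ there is an auditor $(\sigma,\kappa)$, which proposes a mixed action $e_t^{\sigma,\kappa}$. Its challengers are the $N$ actions, $p_t$, and the proposals $e_t^{\sigma,\kappa'}$ with $\kappa<\kappa'\le\sigma$. Each purse starts at $w_0$. An *active* auditor obtains its proposal and $\theta$ from Lemma 6 at scale $\kappa$, with $p=p_t$ and $h=h_\kappa$. An inactive auditor proposes $p_t$.

*Stretches.* Auditor $(\sigma,\kappa)$ begins a new stretch whenever a phase of $\sigma$ begins, and after each of its own *wins*, defined below. Consider a stretch that began in round $s$. Each dyadic interval of length at most $\kappa$ that starts in a round $t$ of the stretch is *selected* independently with probability $\min\{1,\kappa/(t-s+1)\}$. The auditor is active in those rounds of $Q_\sigma$ that lie in an interval selected during the current stretch.

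> **Algorithm 1** Audited Fixed Share
>
> In each round $t$:
> 1. Compute $p_t$, and then the proposals $e_t^{\sigma,\kappa}$ in order of decreasing $\kappa$.
> 2. Draw the *owner* of the round. It is the forecaster in charge with probability $1/2$, each auditor with probability $\gamma$, and nobody otherwise.
> 3. If an auditor owns the round, draw $a_t$ from its proposal. Otherwise draw $a_t$ from $p_t$. Observe $y_t$.
> 4. Update the forecaster in charge. Use expert losses $-\ln X_i(a_t,y_t)$ if it owns the round, and zero losses otherwise.
> 5. If an active auditor $(\sigma,\kappa)$ owns the round, set $W_i\leftarrow W_i(1+\theta_i(a_t,y_t))+w_0$ for each of its purses. If now $\sum_iW_i\ge h_\kappa$, the auditor *wins*: its purses are reset to $w_0$, and scale $\sigma$ receives credit $h_\kappa$.
> 6. If the credit that a scale $\sigma$ has received in its current phase is at least $h_\sigma$, end that phase.

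### 4.2 The Regret Bound

**Theorem 7** *Consider a finite game with $N$ actions and losses in $[0,1]$, whose i.i.d. minimax regret is bounded by a rate $\rho$. For every outcome sequence fixed in advance, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$
\sum_{j=1}^mR_{I_j}\le L\,m\,\rho(T/m),\qquad\text{where } L=O\big(\ln^{13}(NT/\delta)\big),
$$
*simultaneously for all $m$ and all disjoint intervals $I_1,\dots,I_m\subseteq[1,T]$.*

Before the proof we give three consequences. The first two hold under the same assumptions and on the same event.

#### 4.2.1 Example 1: Almost All Intervals

**Corollary 8** *For every length $n\le T$ and every $\eta\in(0,1]$, all but at most $\eta T$ of the intervals of length $n$ have regret at most $L\rho(n/\eta)$.*

**Proof** Let $m=\lceil\eta T/n\rceil$, so that $\rho(T/m)\le\rho(n/\eta)$. Intervals of length $n$ whose starting points agree modulo $n$ are disjoint. So each of the $n$ residue classes contains at most $m-1\le\eta T/n$ exceptions. ∎

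#### 4.2.2 Example 2: Tracking

**Corollary 9** *For every $m$, the regret against any sequence of actions with $m$ blocks is at most $L\,m\,\rho(T/m)$.*

This is the case in which the intervals partition $[1,T]$. For bandits with binary losses, $\rho(n)=O(\sqrt{nN\ln N})$ recovers the rate $\sqrt{mNT}$ of Zhang (2026). Our logarithmic factor is larger than his, and our bound holds with high probability.

#### 4.2.3 Example 3: Finite Partial Monitoring

For finite games with deterministic signals, the classification theorem says that the minimax regret is zero, or of order $\sqrt n$ (easy games), $n^{2/3}$ (hard games) or $n$ (hopeless games). Its lower bounds use i.i.d. outcomes, so $r(n)$ has the same order (Bartók et al., 2014; Lattimore and Szepesvári, 2020a, Chapter 37). The first and last cases need no algorithm. Theorem 7 and Theorem 14 below settle the other two.

**Corollary 10** *For outcomes fixed in advance, the optimal expected total regret on $m$ disjoint intervals is $\sqrt{mT}$ in every easy game and $m^{1/3}T^{2/3}$ in every hard game, up to logarithms and constants depending on the game. The same holds for tracking with $m$ blocks. In each game one algorithm attains these rates for all $m\le T$.*

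### 4.3 Proof of the Regret Bound

We realise the randomness by independent variables of three kinds:

- the owner of each round;
- a seed for each round, which turns a mixed action and an outcome into an action and a signal;
- a uniform selection coin for each auditor and each dyadic interval.

Conditional expectations are given the past and all selection coins.

"With high probability" means outside an event of probability at most $\exp(-\lambda)$. We exclude $(NT)^{O(1)}$ such events, indexed by scales, experts, challengers and intervals. For large $C_0$ their total probability is at most $\delta$, and Lemmas 11–13 hold outside their union.

**Lemma 11** *Let $M$ be an expert and $I$ an interval. Let $I_\sigma$ be the set of rounds of $I$ in which $\sigma$ is in charge. Then*
$$
\sum_{t\in I_\sigma}\big(\ell_t(p_t)-\ell_t(Mp_t)\big)\le A\varepsilon(\sigma)|I_\sigma|+\lambda h_\sigma .
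$$

**Proof** Let $d_t$ be the summand, and let $-\ln X_t$ be the loss charged to $M$ in step 4. By (6),
$$
\mathbb E[1/X_t]\le\exp\Big(-\frac{d_t-A\varepsilon(\sigma)}{2A\rho(\sigma)}\Big).
$$
Markov's inequality for the resulting supermartingale gives, with high probability,
$$
\sum_{t\in I_\sigma}\big(d_t-A\varepsilon(\sigma)\big)\le2A\rho(\sigma)\Big(\lambda+\sum_{t\in I_\sigma}\ln X_t\Big).
$$
The last sum is the regret of this copy of Fixed Share on an interval of its own rounds. By (3) and (4) it is at most $\lambda$. ∎

The *gain* of an auditor on a set $S$ of rounds is
$$
\Gamma^{\sigma,\kappa}(S):=\gamma\sum_{t\in S}\big(\ell_t(p_t)-\ell_t(e_t^{\sigma,\kappa})\big).
$$

**Lemma 12** *Suppose that during an interval $I$, auditor $(\sigma,\kappa)$ wins $w$ times and $\varphi$ phases of $\sigma$ end. Then*
$$
\Gamma^{\sigma,\kappa}(I)\ge\frac{wh_\kappa}2-\frac{\varphi h_\kappa}{4\lambda}-3\lambda h_\kappa, \tag{15a}
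$$
$$
\sum_{\kappa'\le\sigma}\Gamma^{\sigma,\kappa'}(I)\ge\varphi A\rho(\sigma)-4\lambda^2h_\sigma . \tag{15b}
$$

**Proof** We first bound the number of active rounds. Fix $s$ and imagine a stretch that begins at $s$ and never ends. For each dyadic length, the selected intervals have expected total length at most $\kappa+\sum_{j\le T}\kappa/j\le\lambda\kappa$. The selections are independent and each contributes at most $\kappa$. By the Chernoff bound, with high probability the total over all lengths is at most $2\lambda^2\kappa$.

At most $w+\varphi+1$ stretches meet $I$. So the number $n$ of active rounds in $I$ satisfies
$$
\varepsilon(\kappa)\,n\le2\lambda^2\rho(\kappa)(w+\varphi+1)\le\frac{h_\kappa}{4\lambda}(w+\varphi+1). \tag{16}
$$

Write $h=h_\kappa$. Let $G_t=\sum_iW_i\theta_i$ if the auditor is active and owns round $t$, and let $G_t=0$ otherwise. Then $|G_t|\le h$, and $G_t^2\le h\sum_iW_i\theta_i^2$ by Cauchy–Schwarz. In an active round, (13b) and the inequality $\exp(x)\le1+x+x^2$ for $|x|\le1$ give
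$$
\mathbb E\exp(G_t/h)\le\exp\Big(\gamma\big(\ell_t(p_t)-\ell_t(e_t^{\sigma,\kappa})+\varepsilon(\kappa)\big)/h\Big).
$$
Hence with high probability $\sum_{t\in I}G_t\le\Gamma^{\sigma,\kappa}(I)+\varepsilon(\kappa)n+\lambda h$.

The purses hold less than $h$ at the start of $I$. The additions of $w_0$ total at most 1, and each win removes at least $h-1/T$. So $\sum_{t\in I}G_t\ge wh-h-2$. Together with (16) this proves (15a).

At least $\varphi-1$ complete phases lie inside $I$, so scale $\sigma$ receives credit at least $(\varphi-1)h_\sigma$ there. The sum of (15a) over the at most $\lambda$ auditors of $\sigma$ is therefore at least $(\varphi-1)h_\sigma/2-\varphi h_\sigma/4-3\lambda^2h_\sigma$. This implies (15b). ∎

Next we show that the auditors miss little. This is where we use that the outcomes are fixed in advance.

**Lemma 13** *Let $\tau\le\sigma$ be scales. Let $S$ be a union of at most $2T/\tau$ disjoint intervals. On each of them let $f_t$ follow one challenger of auditor $(\sigma,\tau)$. Then*
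$$
\sum_{t\in S\cap Q_\sigma}\big(\ell_t(p_t)-\ell_t(f_t)\big)\le O(\lambda^{13})\,T\varepsilon(\tau).
$$

**Proof** Put $v_t=v_\tau(p_t)$ and $H=3\lambda Ah_\tau/\gamma=O(\lambda^{11})\rho(\tau)$. Call a dyadic interval $K$ of length at most $\tau$ *bad* if some challenger $f$ satisfies
$$
\sum_{t\in K\cap Q_\sigma}\big(\ell_t(v_t)-\ell_t(f_t)\big)>H .
$$
Stretches and selections below refer to auditor $(\sigma,\tau)$.

*Step 1: a bad interval contained in a stretch is not selected.* Fix $K$ and a challenger. Let $d_t=\ell_t(v_t)-\ell_t(f_t)$. Let $1+\theta_t$ be the factor applied to the challenger's purse in round $t$, with $\theta_t=0$ if there is no update. Since $1/(1+\theta)\le1-\theta+2\theta^2$, inequality (13a) gives, in active rounds,
$$
\mathbb E\Big[\frac1{1+\theta_t}\Big]\le\exp\Big(-\frac{\gamma\,(d_t-A\varepsilon(\tau))}{Ah_\tau}\Big).
$$
So with high probability the sum of $d_t$ over the active rounds of $K$ is at most
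$$
A\rho(\tau)+\frac{Ah_\tau}\gamma\Big(\lambda+\sum_{t\in K}\ln(1+\theta_t)\Big). \tag{17}
$$
Suppose $K$ is selected and contained in a stretch. Its active rounds are then exactly $K\cap Q_\sigma$, and the purse is not reset before the last round of $K$. Thus $\prod_{t\in K}(1+\theta_t)\le2h_\tau/w_0$. By (4), the bound (17) is at most $H$.

*Step 2: a stretch of length $n$ contains at most $\lambda(1+n/\tau)$ bad intervals.* Fix $s$ and $n$. Define a shadow run with the same outcomes and the same random variables. It agrees with the real run through the end of round $s-1$. From round $s$ on, the auditors $(\sigma,\kappa)$ with $\kappa\le\tau$ stay inactive, and the current phase of $\sigma$ never ends. The shadow run is independent of the coins of $(\sigma,\tau)$ for intervals starting at $s$ or later.

Each signal is used only by the owner of its round. So the suppressed auditors can influence the remaining components only by ending a phase of $\sigma$. If $[s,s+n-1]$ is a stretch of the real run, no such phase ends before its last round. By induction on $t$, the two runs then agree throughout the stretch on $Q_\sigma$, on $p_t$ and on all challengers of $(\sigma,\tau)$. In particular they have the same bad intervals there.

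Condition on the shadow run, and suppose it has more than $\lambda(1+n/\tau)$ bad intervals within $[s,s+n-1]$. Their coins independently call for selection, in a stretch begun at $s$, each with probability at least $\min\{1,\tau/n\}$. With high probability at least one does. By Step 1, $[s,s+n-1]$ is then not a stretch of the real run.

*Step 3: the regret of the proxy.* Scale $\sigma$ has at most $2T/\sigma$ phases. In each of them the auditor wins at most $h_\sigma/h_\tau+1\le2\sigma/\tau$ times. So there are at most $6T/\tau$ stretches, and by Step 2 they contain at most $7\lambda T/\tau$ bad intervals.

Mark the first round of each of these bad intervals, the first round of each stretch, and all multiples of $\tau$. There are $O(\lambda T/\tau)$ marks. An interval without marks is a disjoint union of at most $2\lambda$ dyadic intervals of length at most $\tau$, none of them bad. Splitting $S$ at the marks, and bounding the contribution of each marked round by 1, gives
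$$
\sum_{t\in S\cap Q_\sigma}\big(\ell_t(v_t)-\ell_t(f_t)\big)\le O(\lambda^2HT/\tau)=O(\lambda^{13})\,T\varepsilon(\tau). \tag{18}
$$
The same bound holds for the complement of $S$, which consists of at most $3T/\tau$ intervals.

*Step 4: back from the proxy.* We have
$$
\sum_{t\in S\cap Q_\sigma}\big(\ell_t(p_t)-\ell_t(v_t)\big)
=\sum_{t\in Q_\sigma}\big(\ell_t(p_t)-\ell_t(v_t)\big)+\sum_{t\in Q_\sigma\setminus S}\big(\ell_t(v_t)-\ell_t(p_t)\big).
$$
The map $v_\tau$ is an expert of every forecaster. Lemma 11 with $I=[1,T]$ therefore bounds the first sum on the right by
$$
\sum_{\sigma'>\sigma}\big(A\varepsilon(\sigma')T+\lambda h_{\sigma'}\big)=O(\lambda^6)\,T\varepsilon(\tau).
$$
Since $p_t$ is a challenger, the second sum is bounded by (18) for the complement of $S$. Adding (18) for $S$ completes the proof. ∎

**Proof of Theorem 7** Choose the scale $\tau$ with $T/(2m)<\tau\le T/m$, and put $E=T\varepsilon(\tau)\le2m\rho(T/m)$. Let $F=\bigcup_jI_j$. For $t\in I_j$ let $u_t$ be the best action for $I_j$.

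The conditional expectation of $\ell_t(a_t)$ is $\ell_t(p_t)-\sum_{\sigma,\kappa}\Gamma^{\sigma,\kappa}(\{t\})$. By the Azuma–Hoeffding inequality, with high probability the loss on an interval $I$ exceeds the sum of these expectations by at most $\sqrt{\lambda|I|}$. Over the $m$ intervals this costs at most $\sqrt{\lambda mT}\le\sqrt\lambda\,m\rho(T/m)$. It remains to bound
$$
\sum_{t\in F}\big(\ell_t(p_t)-\ell_t(u_t)\big)-\sum_{\sigma}\sum_{\kappa\le\sigma}\Gamma^{\sigma,\kappa}(F).
$$
We split this into four parts.

*Forecasters of scale above $\tau$.* Their rounds form $F\cap Q_\tau$. By Lemma 13 with $\sigma=\tau$ they contribute $O(\lambda^{13})E$.

*Forecasters and auditors with $\sigma\le\tau$.* If $\varphi$ phases of $\sigma$ end during $I_j$, then $\sigma$ is in charge in at most $(\varphi+1)\sigma$ rounds of $I_j$. By Lemma 11 these rounds contribute at most $(\varphi+1)A\rho(\sigma)+\lambda h_\sigma$. Subtracting the gain (15b) cancels $\varphi$ and leaves at most $5\lambda^2h_\tau$. The sum over $\sigma$ and $j$ is $O(\lambda^7)E$.

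*Auditors with $\kappa\le\tau<\sigma$.* At most $T/\sigma$ phases of $\sigma$ ever end. Applying (15a) to each $I_j$ gives $-\Gamma^{\sigma,\kappa}(F)\le(T/\sigma+3\lambda m)h_\tau$. The sum over these auditors is $O(\lambda^7)E$.

*Auditors with $\tau<\kappa\le\sigma$.* An auditor of $\sigma$ proposes $p_t$ outside $Q_\sigma$, so
$$
-\Gamma^{\sigma,\kappa}(F)=-\Gamma^{\sigma,\kappa}([1,T])+\gamma\sum_{t\in Q_\sigma\setminus F}\big(\ell_t(p_t)-\ell_t(e_t^{\sigma,\kappa})\big).
$$
By (15a) the first term is at most $(T/\sigma+3\lambda)h_\sigma=O(\lambda^5)E$. The proposal $e_t^{\sigma,\kappa}$ is a challenger of auditor $(\sigma,\tau)$, and the complement of $F$ consists of at most $2T/\tau$ intervals. By Lemma 13 the second term is at most $\gamma\,O(\lambda^{13})E$. There are at most $1/(2\gamma)$ auditors, so together they contribute $O(\lambda^{13})E$. ∎

### 4.4 The Bound Is Optimal up to Logarithms

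**Theorem 14** *Consider any finite game, any algorithm and any $m\le T$. Partition $[1,T]$ into $m$ intervals $I_j$, each of length at least $\lfloor T/m\rfloor$. Some fixed outcome sequence forces*
$$
\mathbb E\sum_{j=1}^mR_{I_j}\ge m\,r(\lfloor T/m\rfloor).
$$

**Proof** We choose distributions $\mu_1,\dots,\mu_m$ in turn, and draw the outcomes on $I_j$ independently from $\mu_j$. Once the earlier distributions are fixed, the behaviour of the algorithm on $I_j$ is a randomised strategy for $|I_j|$ rounds. So some $\mu_j$ forces $\mathbb E\sum_{t\in I_j}\Delta(a_t,\mu_j)\ge r(|I_j|)$. The left side is at most $\mathbb ER_{I_j}$, and $r$ is nondecreasing. Summing over $j$ proves the bound on average over outcome sequences, and hence for one of them. ∎

Two restrictions in our results are also needed, already for bandits. The exceptional intervals in Corollary 8 cannot be removed (Daniely et al., 2015). And Corollary 9 fails if Reality may react to Learner's past actions (Marinov and Zimmert, 2021).

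## 5. Conclusion

We asked how much of adaptive regret survives under arbitrary feedback. In a finite game with bounded losses, a rate $\rho$ for i.i.d. outcomes yields the same rate, up to logarithms, on most intervals of every length, for any outcome sequence fixed in advance. Tracking bounds then follow from a local guarantee, as they do for mix loss. Fixed Share supplies the guarantee at each single scale, and audits of proxies choose between the scales without observing any loss.

**Open problem.** Given the proxies, each round requires only the solution of finite convex feasibility problems. The proxies themselves come from an existence proof. Can they be computed efficiently from the game? We also do not know how far the exponent 13 in Theorem 7 can be lowered.

## Appendix A. Proof of Lemma 3

By homogeneity we may assume $|\mu|=1$. For each scale $k\le\tau$ take a strategy whose i.i.d. regret over $k$ rounds is at most $\rho(k)$. Let $\mathbb P_\nu$ be the law of its actions and signals under outcome distribution $\nu$, and let $\hat e$ be the empirical distribution of its actions. Put $e_k=\mathbb E_\mu\hat e$, so that $\Delta(e_k,\mu)\le\varepsilon(k)$. Define the convex set of distributions
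$$
\mathcal B_k:=\{\nu:D_{e_k}(\mu,\nu)\le1/(200k)\}.
$$

*Step 1: one mixed action is good on all of $\mathcal B_k$.* Fix $\nu\in\mathcal B_k$, and put
$$
\xi_t=\sqrt{\Phi(y_t\mid a_t,\nu)/\Phi(y_t\mid a_t,\mu)},\qquad g_t=D_{a_t}(\mu,\nu).
$$
Under $\mathbb P_\mu$, given the past and $a_t$, we have $\mathbb E\xi_t=1-g_t$ and $\mathbb E(\xi_t-1)^2\le2g_t$. Moreover $\mathbb E_\mu\sum_tg_t\le1/200$. By the inequalities of Chebyshev and Markov, the two bounds
$$
\sum_t(\xi_t-1+g_t)\ge-\tfrac14,\qquad\sum_t\big(g_t+(\xi_t-1)^2\big)\le\tfrac14
$$
fail with total probability at most $(32+12)/200$.

When both hold, $|\xi_t-1|\le\frac12$ for all $t$, so $\ln\xi_t\ge(\xi_t-1)-(\xi_t-1)^2$. The likelihood ratio $\prod_t\xi_t^2$ is then at least $\exp(-1)>1/3$. Markov's inequality also gives $\mathbb P_\nu\big(\Delta(\hat e,\nu)>12\varepsilon(k)\big)\le1/12$. Consequently
$$
\mathbb P_\mu\big(\Delta(\hat e,\nu)>12\varepsilon(k)\big)\le\frac{44}{200}+\frac3{12}<\frac12 .
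$$
Any two $\nu,\nu'\in\mathcal B_k$ therefore share a mixed action that is within $12\varepsilon(k)$ of optimal for both. By (2), $J(\nu,\nu')\le24\varepsilon(k)$. Lemma 2 now gives a mixed action $f_k$ with
$$
\Delta(f_k,\nu)\le\beta\varepsilon(k)\quad\text{for all }\nu\in\mathcal B_k,\qquad\text{where }\beta:=13\lambda .
$$

*Step 2: distant alternatives.* Fix any distribution $\nu$ and write $d_k=D_{e_k}(\mu,\nu)$. We prove by induction over the scales that
$$
\Delta(f_k,\nu)\le\max\Big\{\beta\varepsilon(k),\ 1000\beta\sum_{j\le k}\rho(j)d_j\Big\}, \tag{19}
$$
where $j$ runs over scales. This is clear if $k=1$ or $\nu\in\mathcal B_k$.

Otherwise $w:=1/(200kd_k)<1$, and $(1-w)\mu+w\nu\in\mathcal B_k$ by convexity. Apply the second inequality of (2) to $f_k$ and the first to $f_{k/2}$. Since $\mu\in\mathcal B_{k/2}$ and $\varepsilon(k/2)\le2\varepsilon(k)$, we get
$$
w\,\Delta(f_k,\nu)\le\beta\varepsilon(k)+J\big(w\nu,(1-w)\mu\big)\le3\beta\varepsilon(k)+w\,\Delta(f_{k/2},\nu).
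$$
Hence $\Delta(f_k,\nu)\le600\beta\rho(k)d_k+\Delta(f_{k/2},\nu)$. As $w<1$, we also have $\beta\varepsilon(k/2)\le400\beta\rho(k)d_k$. So (19) follows from the induction hypothesis.

*Step 3: one experiment.* Give $e_k$ the weight $w_k=\varepsilon(\tau)/(\lambda\varepsilon(k))\le1/\lambda$, and put the remaining weight on an optimal action for $\mu$. The mixture $e$ satisfies $\Delta(e,\mu)\le\varepsilon(\tau)$.

Since $\rho(k)\varepsilon(k)=\rho(k)^2/k$ is nondecreasing, $\rho(k)\le\lambda\rho(\tau)w_k$. Thus $\sum_k\rho(k)d_k\le\lambda\rho(\tau)D_e(\mu,\nu)$. By (19), the lemma holds with $f=f_\tau$ and $\Lambda=1000\beta\lambda$. ∎
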